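# Convex Extension with One Evaluation: Beyond the Minkowski Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy online algorithms move outside the decision set, so they need losses that are defined there. Lu, Brukhim, Gradu and Hazan [LBGH22] assume such losses, on the grounds that a convex function extends to $\mathbb R^d$ with the same Lipschitz constant. However, each value of that extension is itself an optimization problem. The known extension that costs one evaluation of the loss uses the Minkowski functional. It multiplies the Lipschitz constant by the asphericity $\kappa$ of the set, which is unbounded even in the plane.

We determine the price of extending with one evaluation. For every convex body and every norm, we give a retraction $\pi$ and a penalty $b$ such that $f\circ\pi+b$ is a convex $d$-Lipschitz extension of every convex $1$-Lipschitz $f$. The constant $d$ is optimal up to an additive $2$. In Euclidean space, allowing a relative error $\epsilon$ improves it to $O(\sqrt{d\log(d/\epsilon)})$, and we prove a lower bound of $\Omega(\min\{\kappa,\sqrt d\})$. Finally, any deterministic method with $q$ adaptive evaluations loses $\Omega(\sqrt{d/q})$ on some body.

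## 1 Introduction

We study how to extend a convex loss beyond a convex body $\mathcal K\subset\mathbb R^d$ when the loss can be evaluated only inside $\mathcal K$, and only a few times.

The question comes from the projection-free algorithm of [LBGH22]. That algorithm keeps an unconstrained iterate, penalizes it with a Minkowski regularization, and plays its radial projection. Its Assumption 2 requires losses defined on all of $\mathbb R^d$, and is justified by the formula

$$
x\mapsto \min_{z\in\mathcal K}\{f(z)+G\|x-z\|\},\tag{1}
$$

which preserves convexity and the Lipschitz constant $G$ [CM78]. A learner who sees gradients can avoid (1) by linearizing the loss. A learner who sees one loss value per round can neither linearize the loss nor evaluate (1). We therefore ask:

*How small can the Lipschitz constant of a convex extension be, if each of its values must be computed from one value, or a few values, of the original function?*

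### 1.1 Summary of results

We replace the Minkowski regularization by a *Steiner regularization*. Let $W(\cdot,\theta)$ be the extension (1), with $G=1$, of the linear function $\langle\theta,\cdot\rangle$. In Euclidean space, with $\theta$ uniform on the unit sphere, the retraction and the penalty are

$$
\pi(x)=d\,\mathbb E[W(x,\theta)\,\theta],\qquad b(x)=d\,\mathbb E[W(x,\theta)].
$$

Neither depends on the loss. We show that $f\circ\pi+Gb$ is a convex extension of $f$ whose Lipschitz constant is bounded independently of the shape of $\mathcal K$. This gives a black-box reduction from constrained to unconstrained bandit optimization. The reduction holds on every time interval and does not amplify observation noise.

Table 1 lists our bounds. In Euclidean space, at inverse-polynomial error, the worst-case price of one evaluation is

$$\tilde\Theta\big(\min\{\kappa,\sqrt d\}\big).$$

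Thus the Minkowski construction is optimal when $\kappa\le\sqrt d$. Beyond that point, the dependence on $\kappa$ can be removed.

| Result | Norm | Evaluations | Lipschitz constant | Relative error |
|---|---|---|---|---|
| Formula (1), evaluated by [Pro96] | any | $\tilde O(d^2)$ | $1$ | $\epsilon$ |
| Minkowski rule [Mha22, FHLM24] | any | $1$ | $O(\kappa)$ | $0$ |
| Theorem 5 | any | $1$ | $d$ | $0$ |
| Theorem 8 | $\ell_2$ | $1$ | $O(\sqrt{d\log(d/\epsilon)})$ | $\epsilon$ |
| Theorem 10 (lower bound) | $\ell_2$ | $1$ | $\Omega(\min\{\kappa,\sqrt d\})$ | $1/100$ |
| Theorem 11 (lower bound) | $\ell_\infty$ | $1$ | $d-2$ | $0$ |
| Theorem 13 (lower bound) | $\ell_2$ | $q$ | $\Omega(\sqrt{d/q})$ | $d^{-3}$ |

*Table 1: Convex extensions of $1$-Lipschitz functions. Lower bounds refer to the supremum over bodies. Theorems 10 and 11 cover randomized unbiased rules with nonnegative weights. Theorem 13 covers all deterministic procedures.*

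### 1.2 Related work

With gradient feedback, constraints can be removed using the distance function [CO18] or the gauge [Mha22]. Fokkema, van der Hoeven, Lattimore and Mayo [FHLM24] adapted the gauge reduction to bandit feedback by taking the perspective of the loss. Their extension is the closest earlier result, and one-evaluation extensions remain in use in recent work [ODG26]. We know of no earlier one-evaluation bound independent of $\kappa$, and of no earlier lower bound for this problem.

Minimizing a convex function from exact values takes $\tilde\Theta(d^2)$ deterministic queries [Pro96, Ker26]. This describes the cost of solving the program in (1), but does not constrain other extensions.

In the terminology of Veselý and Zajíček [VZ89], our $\pi$ is a delta-convex map with control function $b$. The nearest-point projection cannot play this role. Delta-convex maps have directional derivatives, and the projection onto a planar convex set need not have them [Sha94].

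**Steiner points and convex body chasing.** The Steiner point was used for nested convex body chasing in [BKLLS20], where concentration on the sphere also turns a factor $d$ into $\sqrt d$, up to a logarithm. Sellke [Sel20] introduced the functional Steiner point for arbitrary norms. Our $\pi(x)$ is the first move of his algorithm when it starts at $x$ and receives the request $\mathcal K$. What we add is its convexity property as a function of $x$. Our lower bounds embed the random chain of cube faces of Friedman and Linial [FL93] into a single body. Theorem 13 also uses the idea of hiding one term of a maximum from a query algorithm [NY83].

## 2 Preliminaries

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter $D$ and inradius $r>0$, and let $\kappa=D/r$. The norm is arbitrary unless specified, and $\|\cdot\|_*$ is its dual. We write $[n]=\{1,\dots,n\}$.

### 2.1 Assumptions

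**Assumption 1.** The loss belongs to the class $\mathcal F$ of convex $1$-Lipschitz functions $f:\mathcal K\to[0,D]$. It can be evaluated only at points of $\mathcal K$.

We count evaluations of $f$, and do not charge for computations that involve only $\mathcal K$. The bounded range is needed by the Minkowski rule and makes our lower bounds stronger. Our constructions do not use it.

Taking subgradients of (1) at points of $\mathcal K$ shows that every convex $1$-Lipschitz $f$ can be written on $\mathcal K$ as

$$
f(z)=\sup_\alpha\{\langle g_\alpha,z\rangle+c_\alpha\},\qquad \|g_\alpha\|_*\le1,\tag{2}
$$

where each affine function touches $f$ somewhere in $\mathcal K$.

### 2.2 Extension rules

**Definition 1.** An *$(L,\epsilon)$-rule* assigns to each $f\in\mathcal F$ a convex $L$-Lipschitz function $\hat f:\mathbb R^d\to\mathbb R$ with $|\hat f-f|\le\epsilon D$ on $\mathcal K$.

**Definition 2.** The rule is a *one-point rule* if

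$$\hat f(x)=\int_{\mathcal K} f\,d\nu_x+b(x)$$

for finite nonnegative measures $\nu_x$ and a function $b$ that do not depend on $f$. It is a *$q$-query rule* if a deterministic procedure, given $x$, computes $\hat f(x)$ to within $\epsilon D$ from at most $q$ adaptively chosen exact values of $f$.

For a one-point rule, a single noisy evaluation at a point drawn from the normalized $\nu_x$ gives an unbiased estimate of $\hat f(x)$.

### 2.3 The Minkowski rule

We record the construction of [FHLM24] in the form it takes for Lipschitz losses. Center an inscribed ball at the origin. The function $\gamma(x)=\inf\{c\ge1:x/c\in\mathcal K\}$ is convex and $1/r$-Lipschitz [LBGH22]. By (2),

$$
\gamma(x)f\big(x/\gamma(x)\big)+D(\gamma(x)-1)=\sup_\alpha\{\langle g_\alpha,x\rangle+(c_\alpha+D)\gamma(x)-D\}.
$$

Since $|c_\alpha|\le D$ for $f\in\mathcal F$, this is a one-point $(1+2\kappa,0)$-rule. It multiplies observation noise by $\gamma(x)$.

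## 3 Extension via the Steiner Regularization

> **Algorithm 1: Bandit reduction via the Steiner regularization**
>
> 1. Input: Lipschitz bound $G$, and a bandit algorithm $\mathcal A$ that plays in $\mathbb R^d$.
> 2. For $t=1,\dots,T$:
>    - Receive $y_t$ from $\mathcal A$ and play $x_t=\pi(y_t)$.
>    - Observe $f_t(x_t)+\xi_t$, where $\xi_t$ is noise.
>    - Send $f_t(x_t)+\xi_t+G\,b(y_t)$ to $\mathcal A$.

We define $\pi$ and $b$ for a general norm, using the cone measure as in [Sel20]. Let $B^*$ be the dual unit ball. At almost every $\theta\in\partial B^*$ there is a unique outer normal $N(\theta)$ of Euclidean length one, and $\langle\theta,N(\theta)\rangle=\|N(\theta)\|$. Put $\omega(\theta)=N(\theta)/\|N(\theta)\|$.

Expectations over $\theta$ refer to the probability measure on $\partial B^*$ with density $\|N(\theta)\|/(d\operatorname{vol}B^*)$ with respect to surface area. In Euclidean space, $\theta$ is uniform on the sphere and $\omega(\theta)=\theta$. For Lipschitz $\varphi$, the divergence theorem reads

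$$
d\,\mathbb E[\varphi(\theta)\,\omega(\theta)]=\frac1{\operatorname{vol}B^*}\int_{B^*}\nabla\varphi.\tag{3}
$$

By symmetry, $\mathbb E\theta=0$ and $\mathbb E\omega(\theta)=0$. Define

$$
W(x,\theta)=\min_{z\in\mathcal K}\{\langle\theta,z\rangle+\|x-z\|\},\qquad
\pi(x)=d\,\mathbb E[W(x,\theta)\,\omega(\theta)],\qquad b(x)=d\,\mathbb E[W(x,\theta)].
$$

### 3.1 Properties of the Steiner regularization

The analysis uses two lemmas. All lemmas are proved in the appendix.

**Lemma 3.**

- (a) For each $\theta$, the function $W(\cdot,\theta)$ is convex and $1$-Lipschitz.
- (b) For each $x$, we have $\pi(x)\in\mathcal K$.
- (c) For $\theta\in B^*$ we have $W(x,\theta)\ge\langle\theta,x\rangle$, with equality when $x\in\mathcal K$. Hence $b\ge0$, and on $\mathcal K$ we have $b(x)=0$ and $\pi(x)=x$.

Parts (a) and (b) still hold if $\|x-z\|$ is replaced by $H(x-z)$ for any convex $1$-Lipschitz $H$.

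**Lemma 4.** Let $\pi:\mathbb R^d\to\mathcal K$ and $b:\mathbb R^d\to\mathbb R$ be any maps such that $\langle g,\pi\rangle+b$ is convex and $L$-Lipschitz whenever $\|g\|_*\le1$. Then $f\circ\pi+b$ is convex and $L$-Lipschitz for every convex $1$-Lipschitz $f$ on $\mathcal K$.

Each $W(x,\theta)$ is a convex program that does not involve the loss. It can be solved to high accuracy in polynomial time, given a membership oracle and inner and outer balls [LSV18]. So $\pi$ and $b$ can be approximated by sampling. This takes many more membership queries than the binary search for $\gamma$.

## 4 Guarantees and Analysis of Algorithm 1

**Theorem 5.** For every norm, every convex body $\mathcal K\subset\mathbb R^d$ and every convex $1$-Lipschitz $f$ on $\mathcal K$, the function $\hat f=f\circ\pi+b$ is convex and $d$-Lipschitz on $\mathbb R^d$. It equals $f$ on $\mathcal K$, and $\hat f\ge f\circ\pi$ everywhere.

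*Proof.* For $\|g\|_*\le1$,

$$
\langle g,\pi(x)\rangle+b(x)=d\,\mathbb E\big[(1+\langle g,\omega(\theta)\rangle)\,W(x,\theta)\big].
$$

The weights $1+\langle g,\omega(\theta)\rangle$ are nonnegative and have mean one. By Lemma 3(a), the right side is convex and $d$-Lipschitz. Lemma 3(b) and Lemma 4 transfer both properties to $\hat f$. The remaining claims follow from Lemma 3(c). ∎

**Corollary 6.** Let the losses $f_t$ be convex and $G$-Lipschitz on $\mathcal K$, and put $\hat f_t=f_t\circ\pi+Gb$. In Algorithm 1, $\mathcal A$ observes $\hat f_t(y_t)+\xi_t$, where $\hat f_t$ is convex and $dG$-Lipschitz. For every interval $I$ and every $x^*\in\mathcal K$,

$$
\sum_{t\in I}\big(f_t(x_t)-f_t(x^*)\big)\le\sum_{t\in I}\big(\hat f_t(y_t)-\hat f_t(x^*)\big).
$$

*Proof.* Apply Theorem 5 to $f_t/G$. It gives $f_t(x_t)\le\hat f_t(y_t)$ and $f_t(x^*)=\hat f_t(x^*)$. ∎

Thus static, adaptive and strongly adaptive regret bounds for $\mathcal A$ all transfer to $\mathcal K$, with no dependence on $r$.

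**Remark 7.** Lattimore and György [LG23, Theorem 1] consider a fixed convex $1$-Lipschitz loss on $\mathbb R^d$, unit subgaussian noise, and a minimizer within a known distance $R\ge1$ of the starting point. With high probability their regret is $\tilde O((1+R/d)(d^{3/2}\sqrt T+d^3))$.

Run their algorithm on $y\mapsto\hat f(y/(dG))$ with $R=\max\{1,dGD\}$. The factor $d$ cancels, and the regret on any convex body is $\tilde O((1+GD)(d^{3/2}\sqrt T+d^3))$. The rate $d^{3/2}\sqrt T$ is already known under constraints, through a modified algorithm and analysis [FHLM24]. For Lipschitz losses, Theorem 5 derives it from the unconstrained result as a black box.

## 5 A Better Lipschitz Constant in Euclidean Space

The penalty in Theorem 5 is large enough to make every weight nonnegative. On the Euclidean sphere, $d\langle g,\theta\rangle$ is typically of order $\sqrt d$, so a much smaller penalty handles almost all $\theta$. We pay for the remaining $\theta$ by smoothing $W$.

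**Theorem 8.** For every convex body in Euclidean $\mathbb R^d$ and every $\epsilon\in(0,1)$, there are $\pi_\epsilon:\mathbb R^d\to\mathcal K$ and $b_\epsilon\ge0$ such that $\hat f=f\circ\pi_\epsilon+b_\epsilon$ is an $(L,\epsilon)$-rule with

$$L=1+2\sqrt{d\log(10d/\epsilon)}.$$

Assume $0\in\mathcal K$. For $0<\mu\le D$ define

$$H_\mu(x)=\sqrt{\|x\|^2+\mu^2},\qquad W_\mu(x,\theta)=\min_{z\in\mathcal K}\{\langle\theta,z\rangle+H_\mu(x-z)\}.$$

Then $W\le W_\mu\le W+\mu$. The next lemma says that one Lipschitz function dominates the curvature of all the functions $W_\mu(\cdot,\theta)$.

**Lemma 9.** With $C=6D/\mu$, the function $CH_D-W_\mu(\cdot,\theta)$ is convex for every $\theta$.

*Proof of Theorem 8.* Let $\Lambda=2\sqrt{d\log(10d/\epsilon)}$. If $\Lambda\ge d$, use Theorem 5. Otherwise set $\mu=\epsilon D/(4d)$ and $\eta=\epsilon^2/(100d)$, so that $\eta C\le\epsilon/4$. Define

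$$
\pi_\epsilon(x)=d\,\mathbb E[W_\mu(x,\theta)\theta],\qquad b_\epsilon(x)=\Lambda\,\mathbb E[W_\mu(x,\theta)]+\eta CH_D(x).
$$

Lemma 3 gives $\pi_\epsilon(x)\in\mathcal K$ and $b_\epsilon\ge0$.

Fix $\|g\|\le1$ and let $w=\Lambda+d\langle g,\theta\rangle$, with positive and negative parts $w_+$ and $w_-$. The spherical cap bound $\Pr(\theta_1>s)\le e^{-ds^2/2}$ gives

$$\mathbb Ew_-\le d\,e^{-\Lambda^2/(2d)}=\eta.$$

Now write

$$
\begin{aligned}
\langle g,\pi_\epsilon\rangle+b_\epsilon&=\mathbb E[wW_\mu]+\eta CH_D\\
&=\mathbb E[w_+W_\mu]+\mathbb E[w_-(CH_D-W_\mu)]+(\eta-\mathbb Ew_-)CH_D .
\end{aligned}
$$

All three terms on the second line are convex, by Lemmas 3 and 9. The first line has Lipschitz constant at most $\mathbb E|w|+\eta C\le\Lambda+2\eta+\eta C\le\Lambda+1$. So Lemma 4 applies.

Finally, let $x\in\mathcal K$. Then $0\le W_\mu(x,\theta)-\langle\theta,x\rangle\le\mu$. Hence $\|\pi_\epsilon(x)-x\|\le d\mu$ and $b_\epsilon(x)\le\Lambda\mu+\sqrt2\,\eta CD$. These two bounds sum to at most $\epsilon D$. ∎

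Using this pair in Algorithm 1 with $\epsilon=1/T$ replaces $dG$ in Corollary 6 by $O(G\sqrt{d\log(dT)})$. It adds at most $GD$ to the regret on each interval.

## 6 Lower Bounds for One-point Rules

**Theorem 10.** For all $d\ge12$ and $\kappa\ge96$, there is a body in Euclidean $\mathbb R^d$ with $D/r\le\kappa$ on which every one-point $(L,1/100)$-rule has $L=\Omega(\min\{\kappa,\sqrt d\})$.

**Theorem 11.** For all $d\ge3$ and $\delta>0$, there is a body in $\ell_\infty^d$ on which every one-point $(L,0)$-rule has $L\ge d-2-\delta$.

Both proofs move $x$ along a martingale that stays close to $\mathcal K$, while the nearby feasible points are forced to drift. The penalty must pay for all of this drift.

**Lemma 12.** Fix a one-point $(L,\epsilon)$-rule and $\rho>0$, and let $\beta=L\rho+\epsilon D$.

(a) If $z\in\mathcal K$ and $\|x-z\|\le\rho$, then

$$|\nu_x(\mathcal K)-1|\le2\beta/D\qquad\text{and}\qquad\int\|p-z\|\,d\nu_x(p)\le2\beta.$$

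(b) Let $x_0,\dots,x_n$ and $g_1,\dots,g_n$ be random vectors with finitely many values. Suppose that $x_0\in\mathcal K$, that $\operatorname{dist}(x_n,\mathcal K)\le\rho$, that $\|g_t\|_*\le1$, and that $|\langle g_t,\cdot\rangle|\le D/2$ on $\mathcal K$. If $\mathbb E[g_t\mid x_{t-1}]=0$ and $\mathbb E[x_t\mid x_{t-1},g_t]=x_{t-1}$ for all $t$, then

$$
\sum_{t=1}^n\mathbb E\int\langle g_t,p\rangle\,d\nu_{x_t}(p)\le L\rho+2\epsilon D.\tag{4}
$$

*Proof of Theorem 10.* Let $n=\lfloor\min\{d/3,(\kappa/48)^2\}\rfloor\ge4$ and $A=\sqrt n$. Consider the flat tetrahedron

$$
\Delta=\operatorname{conv}\{(\pm A,0,1),(0,\pm A,-1)\},
$$

with points written as $(s,y)\in\mathbb R^2\times\mathbb R$. On $\Delta$ we have $|s_1|\le A(1+y)/2$ and $|s_2|\le A(1-y)/2$. Thus, for every vertex $(s^*,\sigma)$,

$$
1-\sigma y\le 2\|s-s^*\|/A\quad\text{on }\Delta.\tag{5}
$$

Embed $\Delta^n$ in $\mathbb R^d$, and let $\mathcal K$ be its closed neighborhood of radius $r_0=\sqrt n/16$. Then $2n\le D\le3n$ and $D/r\le48\sqrt n\le\kappa$.

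Start at $x_0=0\in\mathcal K$. At step $t$, choose an unused block uniformly, and a fair sign $\sigma_t$. Set the $s$-part of that block to $(\pm A,0)$ if $\sigma_t=1$ and to $(0,\pm A)$ otherwise, using another fair sign. All $y$-coordinates stay zero. Let $g_t$ be $\sigma_t$ times the unit vector of that block's $y$-coordinate.

Put $Y_t=g_1+\dots+g_t$ and $z_t=x_t+Y_t$. Then $z_t\in\Delta^n$ and $\|Y_t\|=\sqrt t$, so Lemma 12 applies with $\rho=\sqrt n$. The point $x_t$ determines $Y_t$, and given $x_t$ the order of the used blocks is uniform. Hence $\mathbb E[g_t\mid x_t]=Y_t/t$.

Summing (5) over the used blocks and applying Cauchy–Schwarz gives $t-\langle Y_t,p\rangle\le2\sqrt t\,\|p-z_t\|/A$ on $\Delta^n$. Every $p\in\mathcal K$ is within $r_0$ of $\Delta^n$, and $A\ge2$. Therefore

$$
\frac{\langle Y_t,p\rangle}{t}\ge1-\frac{2r_0}{\sqrt t}-\frac{2\|p-z_t\|}{A\sqrt t}\quad\text{on }\mathcal K .
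$$

Suppose that $\beta\le n/20$. Lemma 12(a) then gives $\nu_{x_t}(\mathcal K)\in[0.95,1.05]$. Integrate the last display against $\nu_{x_t}$, and use Lemma 12(a) and $\sum_{t\le n} t^{-1/2}\le2\sqrt n$. The left side of (4) is then at least

$$
0.95n-1.05\cdot4r_0\sqrt n-8\beta\ge0.28n .
$$

The right side of (4) is at most $2\beta\le0.1n$, a contradiction. Hence $L\sqrt n+3n/100>n/20$, which gives $L>\sqrt n/50$. ∎

The next proof lets all steps share the same two $s$-coordinates.

*Proof of Theorem 11.* Let $n=d-2$. We may assume $L\le d$. Fix $\lambda\in(0,1/9]$ and a large $A$.

For $j\in[n]$, independently draw a fair sign $\sigma_j$ and a variable $\xi_j$ that equals $2$ with probability $1/5$ and $-1/2$ otherwise. Then $\xi_j$ has mean $0$ and variance $1$. The product $\zeta_j=\sigma_j\xi_j\in\{\pm2,\pm\frac12\}$ determines $\sigma_j$. Set

$$a_t=\sum_{j\le t}\lambda^j\zeta_j,\qquad P=(Aa_n,\,Aa_n^2,\,\sigma_1,\dots,\sigma_n).$$

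Let $\mathcal K$ be the convex hull of the possible values of $P$, with coordinates $(s_1,s_2,y)$.

This set has nonempty interior. Indeed, $\mathbb E[a_n\mid\sigma]$ and $\mathbb E[a_n^2\mid\sigma]$ are constant, so an affine relation among the coordinates of $P$ cannot involve $\sigma$. It is then trivial, because $a_n$ takes at least three values. Also $D\ge A\lambda$.

Define

$$
x_t=\Big(Aa_t,\ A\big(a_t^2+\textstyle\sum_{t<j\le n}\lambda^{2j}\big),\ 0\Big),\qquad z_t=\mathbb E[P\mid\zeta_1,\dots,\zeta_t]\in\mathcal K,
$$

and define $g_t$ by $\langle g_t,p\rangle=\sigma_ty_t$. We have $x_0=z_0$ and $\|x_t-z_t\|_\infty\le1$. Given the past and $\sigma_t$, the variable $\zeta_t$ has mean $0$ and variance $1$, so the conditional mean of $x_t$ is $x_{t-1}$. Thus Lemma 12 applies with $\rho=1$ and $\beta=L$.

Consider the affine function $Q_t(p)=(s_2-2a_ts_1)/A+a_t^2$. Since $|a_t|\le1/4$, it is $2/A$-Lipschitz. Also $Q_t(z_t)\le2\lambda^{2t+2}$. At the value of $P$ generated by any sequence $\zeta'$, it equals $(a_n'-a_t)^2$.

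If $\sigma_t'\ne\sigma_t$, the two sequences first differ at some $j\le t$, and

$$|a_n'-a_t|\ge\lambda^j-4\sum_{l>j}\lambda^l\ge\lambda^t/2 .$$

So $1-\langle g_t,p\rangle\le8\lambda^{-2t}Q_t(p)$ holds at every value of $P$, and hence on $\mathcal K$. Consequently

$$
\langle g_t,p\rangle\ge1-16\lambda^2-16\lambda^{-2n}\|p-z_t\|_\infty/A\quad\text{on }\mathcal K.
$$

The two parts of Lemma 12 now give

$$
L\ge n\Big[(1-16\lambda^2)\Big(1-\frac{2d}{A\lambda}\Big)-\frac{32d}{\lambda^{2n}A}\Big].
$$

Choose $\lambda$ small and then $A$ large. ∎

## 7 A Lower Bound for Many Evaluations

With several evaluations, a rule can take finite differences, extrapolate, and process the answers nonlinearly. Lemma 12 does not cover such rules. We show that they still need $\Omega(d)$ evaluations to preserve the Lipschitz constant up to a constant factor.

**Theorem 13.** For all $q\ge1$ and $d\ge1000q$, there is a polytope in Euclidean $\mathbb R^d$ on which every $q$-query $(L,d^{-3})$-rule has $L=\Omega(\sqrt{d/q})$.

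The proof compares runs of the procedure on different losses. We show that three runs, at a point and at two neighbors whose midpoint it is, are usually consistent with one loss. Convexity then relates their outputs.

**The body.** Let $k=4q$, and let $n$ be the largest multiple of $3$ with $3nk\le d$. Then $n\ge81$ and $n\ge d/(13q)$. Put $M=6(n+1)$ and $A=Mk$. The body consists of the points $(As,Au,y)$ with $s,u,y\in\mathbb R^{n\times k}$ and

$$
|s_{ij}|\le y_{ij},\qquad \sum_{j}y_{ij}\le1,\qquad 0\le u_{ij}\le n+1 .
$$

Any remaining coordinates range over $[0,1]$. Our losses ignore them, and they are zero in all points named below. We have $A(n+1)\le D\le A(n+1)\sqrt d\le d^{5/2}/5$. Hence $\epsilon=d^{-3}$ satisfies $\epsilon D\le1/32$.

**The losses.** A *state* is a triple $v=(\bar s,\bar u,c)$ such that:

- $\bar s\in\{0,\pm1\}^{n\times k}$ has at most one nonzero entry in each row;
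- $\bar u\in\{0,\dots,n+1\}^{n\times k}$;
- $c\in[n+1]$.

Its point $x_v=(A\bar s,A\bar u,0)$ is within $\sqrt n$ of $z_v=(A\bar s,A\bar u,|\bar s|)\in\mathcal K$, where $|\bar s|$ is taken entrywise. Its *pieces* are the functions

$$
U_{il}=k|u_{il}-\bar u_{il}|,\qquad
S_{ij}=\begin{cases}|s_{ij}|&\text{if }\bar s_{ij}=0,\\[2pt] \frac12\big|s_{ij}-\bar s_{ij}-\sum_l(u_{il}-\bar u_{il})\big|&\text{otherwise.}\end{cases}
$$

Let $N_v$ be the maximum of the pieces. Note that $|s_{ij}-\bar s_{ij}|\le3N_v$ for all $i,j$. The function $MN_v$ is convex and $1$-Lipschitz, and it vanishes at $z_v$. Hence

$$f_v=\max\{c/4,\ MN_v\}\in\mathcal F .$$

The *run of $v$* is the execution of the procedure at $x_v$ with the loss $f_v$. Let $a(v)$ be its output, and put $R(v)=a(v)-c/4$. Since $f_v(z_v)=c/4$,

$$|R(v)|\le\beta:=L\sqrt n+1/16.\tag{6}$$

For each query in the run, fix one piece that attains $N_v$ there, and call it *exposed*. A state exposes at most $q$ pieces.

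**The steps.** Take a state $(\bar s,\bar u,c)$ in which $c$ and all entries of $\bar u$ lie in $[n]$. A *step* from it is a choice of a zero row $i$ of $\bar s$ and of indices $j,l\in[k]$.

Let $V\subset\mathbb R^k$ be the span of the rows $y_i$ of the queries in the run of $(\bar s,\bar u,c+1)$. With $P_V$ the orthogonal projection, $\sum_{j'}\|P_Ve_{j'}\|^2\le q$. So we can fix, independently of $j$ and $l$, a set $J$ of exactly $k/2$ indices $j'$ with $\|P_{V^\perp}e_{j'}\|^2\ge1/2$. Define

$$
\chi=\mathbf 1[j\in J],\qquad v=(\bar s,\bar u,c+\chi),\qquad w_\pm=(\bar s\pm e_{ij},\ \bar u\pm e_{il},\ c).
$$

Call the step *good* if:

1. neither $(\bar s,\bar u,c)$ nor $(\bar s,\bar u,c+1)$ exposes $S_{ij}$ or $U_{il}$; and
2. neither $w_+$ nor $w_-$ exposes its own piece $U_{il}$.

**Lemma 14.** Every good step satisfies

$$R(v)+\frac\chi4\le\frac{R(w_+)+R(w_-)}2+\frac1{16}.$$

*Proof of Theorem 13.* Let $\mathcal D_t$ be the uniform distribution on states in which $\bar s$ has $t$ nonzero rows, and $c$ and all entries of $\bar u$ lie in $[n]$. Put $m_t=\mathbb E_{\mathcal D_t}R$.

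Fix $n/3<t\le2n/3$. Draw a state from $\mathcal D_{t-1}$, a uniform step from it, and a fair sign $\tau$. Since $|J|=k/2$, the bit $\chi$ is fair and independent of $(\bar s,\bar u,c)$. Shifting a uniform element of $[n]$ by one changes its law by $1/n$ in total variation. We obtain two facts:

- The law of $v$ is within $1/n$ of $\mathcal D_{t-1}$.
- The law of $(w_\tau,i,l)$ is within $1/n$ of the law of a state from $\mathcal D_t$, a uniform nonzero row of that state, and an independent uniform index.

Condition 1 concerns at most $2q$ pieces, which are fixed before $(i,j,l)$ is drawn. The second fact controls condition 2. So the step fails to be good with probability at most

$$
\frac{2q}{(n-t+1)k}+2\Big(\frac q{tk}+\frac1n\Big)\le\frac5n .
$$

By (6), any step violates the inequality of Lemma 14 by at most $2\beta+1/4$. Take expectations, and pay $2\beta/n$ for each of the two changes of law:

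$$
m_t-m_{t-1}\ge\frac18-\frac1{16}-\frac{4\beta}n-\frac5n\Big(2\beta+\frac14\Big)=\frac1{16}-\frac{14\beta+5/4}{n}.
$$

Sum over the $n/3$ values of $t$. The left side totals at most $2\beta$, so $20\beta\ge n/16-5/4$. Since $n\ge81$, this gives $L\ge\sqrt n/640$. ∎

## 8 Conclusion

One evaluation suffices to extend a convex loss from any body, with a Lipschitz constant that depends only on the dimension. Over all norms, the best constant for exact one-point rules lies between $d-2$ and $d$. In Euclidean space, at inverse-polynomial error, it is $\tilde\Theta(\min\{\kappa,\sqrt d\})$. Our lower bounds concern convex extensions, and do not bound the regret of algorithms that work without one.

Apart from the logarithm in Theorem 8, two gaps remain. For exact one-point rules in Euclidean space, we place the worst-case constant only between $\Omega(\sqrt d)$ and $d$. The number of deterministic evaluations needed for a constant factor lies between $\Omega(d)$ and $\tilde O(d^2)$.

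## A Omitted Proofs

### A.1 Proof of Lemma 3

Let $H$ be the norm, or any other convex $1$-Lipschitz function.

(a) The function $\langle\theta,z\rangle+H(x-z)$ is jointly convex in $(x,z)$ and $1$-Lipschitz in $x$. Minimizing over $z\in\mathcal K$ gives a convex $1$-Lipschitz function of $x$.

(b) The function $W(x,\cdot)$ is concave and Lipschitz, and every minimizer $z$ is a supergradient of it. So its gradient lies in $\mathcal K$ wherever it exists. By (3), $\pi(x)$ is an average of points of $\mathcal K$.

(c) For $\theta\in B^*$ we have $\langle\theta,z\rangle+\|x-z\|\ge\langle\theta,x\rangle$, with equality at $z=x$. The claims about $b$ follow from $\mathbb E\theta=0$. The claim about $\pi$ follows from (3) with $\varphi(\theta)=\langle\theta,x\rangle$. ∎

### A.2 Proof of Lemma 4

By (2), $f\circ\pi+b=\sup_\alpha\{\langle g_\alpha,\pi\rangle+b+c_\alpha\}$. This is a finite-valued supremum of convex $L$-Lipschitz functions. ∎

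### A.3 Proof of Lemma 9

Direct differentiation gives

$$
h^\top\nabla^2H_\mu(x)\,h=\min_{t\in\mathbb R}\frac{\|h-tx\|^2+t^2\mu^2}{H_\mu(x)} .
$$

Let $z\in\mathcal K$. Since $\|z\|\le D$ and $\mu\le D$,

$$
\|h-t(x-z)\|^2+t^2\mu^2\le3\big(\|h-tx\|^2+t^2D^2\big)
$$

and

$$
H_D(x)^2\le2\|x-z\|^2+3D^2\le3(D/\mu)^2H_\mu(x-z)^2 .
$$

Thus $\nabla^2H_\mu(x-z)\preceq3\sqrt3\,(D/\mu)\nabla^2H_D(x)\preceq C\,\nabla^2H_D(x)$. It follows that

$$
CH_D(x)-W_\mu(x,\theta)=\max_{z\in\mathcal K}\{CH_D(x)-H_\mu(x-z)-\langle\theta,z\rangle\}
$$

is a maximum of convex functions of $x$. ∎

### A.4 Proof of Lemma 12

(a) Every $f\in\mathcal F$ satisfies $|\hat f(x)-f(z)|\le\beta$. Taking $f=0$ gives $|b(x)|\le\beta$. Taking $f=D$ and $f=\|\cdot-z\|$ then gives the two claims.

(b) Let $F$ be the extension of the constant function $D/2$, and let $m(x)=\int p\,d\nu_x(p)$. For each value $g$ of $g_t$, the function $D/2-\langle g,\cdot\rangle$ belongs to $\mathcal F$. Its extension $F-\langle g,m\rangle$ is therefore convex. By Jensen's inequality,

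$$
F(x_{t-1})-\langle g_t,m(x_{t-1})\rangle\le\mathbb E\big[F(x_t)-\langle g_t,m(x_t)\rangle\mid x_{t-1},g_t\big].
$$

The inner product on the left has mean zero. Taking expectations and summing over $t$ bounds the left side of (4) by $\mathbb E[F(x_n)-F(x_0)]$. Finally, $F(x_n)\le D/2+L\rho+\epsilon D$ and $F(x_0)\ge D/2-\epsilon D$. ∎

### A.5 Proof of Lemma 14

The states $v,w_+,w_-$ have the same pieces, apart from $U_{il}$ and $S_{ij}$. For both $w_+$ and $w_-$, the piece $S_{ij}$ equals

$$\tfrac12\Big|s_{ij}-\sum_{l'}(u_{il'}-\bar u_{il'})\Big|,$$

which is at most $N_v$.

Let $N$ be the maximum of the pieces of $w_+$ other than $U_{il}$. Then $N\le\min\{N_v,N_{w_+},N_{w_-}\}$. Because the step is good, $N=N_v$ at the queries of $v$, and $N=N_{w_\pm}$ at the queries of $w_\pm$.

We construct one $f\in\mathcal F$ that agrees with each of $f_v,f_{w_+},f_{w_-}$ at the queries of the corresponding run.

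If $\chi=0$, take $f=\max\{c/4,MN\}$.

If $\chi=1$, put $g=P_{V^\perp}e_j$ and take

$$
f=\max\Big\{\frac c4,\ \frac{c+1}4-\langle g,y_i\rangle,\ MN\Big\}.
$$

This function is convex, nonnegative and $1$-Lipschitz. On $\mathcal K$ its first two terms are at most $(n+1)/4+1\le D$, and $MN\le MN_v\le D$. So $f\in\mathcal F$. At the queries of $v$ we have $y_i\in V$, and hence $f=f_v$ there.

Now let $w=w_\pm$. On $\mathcal K$,

$$
\|y_i-e_j\|\le2(1-y_{ij})\le2|s_{ij}\mp1|\le6N_w .
$$

Since $\langle g,e_j\rangle=\|g\|^2\ge1/2$ and $\|g\|\le1$, the middle term of $f$ is at most $c/4-1/4+6N_w$. When $N_w\le1/24$, this is at most $c/4$. Otherwise it is at most $(6c+6)N_w\le MN_w$. So the middle term never exceeds $f_w$, and $f=f_w$ at the queries of $w$.

The procedure is deterministic. With the loss $f$, it therefore returns $a(v)$, $a(w_+)$ and $a(w_-)$ at $x_v$, $x_{w_+}$ and $x_{w_-}$, respectively. Each output is within $\epsilon D\le1/32$ of the value of the convex function $\hat f$. Since $x_v=(x_{w_+}+x_{w_-})/2$,

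$$
a(v)\le\frac{a(w_+)+a(w_-)}2+\frac1{16}.
$$

Subtracting $c/4$ from both sides proves the lemma. ∎
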